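# De-Noising Without False Bumps

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Donoho (1995) required a reconstruction from noisy data to be at least as smooth as the object, so that its bumps might be trusted, and showed that this is compatible with adaptation to unknown smoothness. We place the requirement on the bumps themselves. The peaks, pits and loops reported for a function on $[0,1]^d$ must be present in the truth whenever the truth has Hölder smoothness $r$. We ask how small a feature can then be reported if the smoothness is in fact $s>r$. For $s\le 1$, the requirement costs nothing on the line. For $d\ge2$ it forbids adaptation: the best exponent for $k$-dimensional features is $r/(2r+d)$, however smooth the truth. The only exception is $d=2k+1$, where a power of $n$ is recovered. We obtain exact rates for peaks in every dimension $d\ge3$, and for loops in dimension three when $1/2<s\le1$. A consistent estimate of the function with only true features exists if and only if $d\le2$. The proofs rest on a stability theorem for level sets that tolerates arbitrary errors on thin sets, and on random sheets that no test can detect.**

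*Index Terms*— **Bump hunting, soft thresholding, persistent homology, adaptive estimation, one-sided inference.**

## I. Introduction

In [14], Donoho defined de-noising as estimation under a side condition, and proved two properties of wavelet soft thresholding. By [Smooth], the smoothness norms of the estimate are bounded by constant multiples of those of the truth. By [Adapt], its risk is nearly minimax over many smoothness classes at once.

The side condition was meant to protect a scientist who reads structure into a reconstruction, and that paper closes by asking which bumps are true. A bound on a norm does not certify any particular bump. Here we impose a side condition that does, and find out how much of [Adapt] survives.

We observe a continuous function $f$ on $Q=[0,1]^d$ in white noise,
$$Y(dx)=f(x)\,dx+n^{-1/2}W(dx).\tag{1}$$
For $0\le k\le d-1$ and levels $u\le v$, the features of $f$ are counted by
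$$\beta_k(f;u,v)=\operatorname{rank}\big[H_k(\{f>v\})\to H_k(\{f>u\})\big],\tag{2}$$
where $H_k$ is singular homology with rational coefficients. Thus $\beta_0$ counts peaks that rise above $v$ and are separated by valleys descending to $u$. For $d\geq2$, $\beta_{d-1}$ counts enclosed pits, and for $d=3$, $\beta_1$ counts loops. In the language of persistent homology [10], each feature is a *bar* of levels, and (2) counts the bars covering $[u,v]$.

Let $\mathcal H^s$ be the unit ball of the Hölder space $C^s(Q)$. For $s\le1$ we take this to mean $|f|\le1$ and $|f(x)-f(y)|\le|x-y|_\infty^s$. Fix $\alpha\in(0,1/2)$ and $r>0$. A *report* is a data-dependent array $\hat\beta(u,v)$. Our side condition is

- [True]: For every $f\in\mathcal H^r$, with probability at least $1-\alpha$,
$$\hat\beta(u,v)\le\beta_k(f;u,v)\quad\text{for all }u\le v.\tag{3}$$

This is the uniform shrinkage condition of [14], with bars in place of wavelet coefficients. A report has *resolution $e$ over $\mathcal H^s$* if, for every $f\in\mathcal H^s$, with probability at least $1-\alpha$,
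$$\hat\beta(u,v)\ge\beta_k(f;u-e,v+e)\quad\text{for all }u\le v.\tag{4}$$

*Definition:* $e_n=e_n(d,k,r,s)$ is the infimum of the resolutions over $\mathcal H^s$ of reports satisfying [True].

The established route to (3) uses a confidence band [17]. If $\|g-f\|_\infty\le\tau$, then inclusions of level sets give
$$\beta_k(g;u-\tau,v+\tau)\le\beta_k(f;u,v)\quad\text{for all }u\le v.\tag{5}$$
The left side describes the bars of $g$, soft-thresholded by $\tau$ at each end. With the sup-norm rate [25]
$$\delta_n(s)=(\log n/n)^{s/(2s+d)},$$
this gives $e_n\lesssim\delta_n(r)$. Bands do not adapt [19], [23]. But (3) is only a one-sided statement, so one may still hope for $e_n\asymp\delta_n(s)$.

The procedure we study has three steps.

1) Soft-threshold the empirical Haar coefficients, obtaining a pilot estimate $g$.
2) Choose $\hat\tau$ by testing whether the regions of excess fine-scale energy form large connected clusters.
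3) Report $\hat\beta^*(u,v)=\beta_k(g;u-\hat\tau,v+\hat\tau)$.

*Theorem 1.1 (Price of True Features):* Let $0<r<s\le1$.

a) If $d=1$, then $e_n\asymp\delta_n(s)$.

b) If $|d-1-2k|\ge2$, then $e_n\asymp n^{-r/(2r+d)}$.

c) If $|d-1-2k|=1$, then
$$\big(n(\log n)^{1+d/2}\big)^{-r/(2r+d)}\lesssim e_n\lesssim n^{-r/(2r+d)}.$$

d) If $d=2k+1\ge3$, define
$$\frac1{\gamma(\lambda)}=2+\frac dr-\frac\lambda2\Big(\frac1r-\frac1s\Big).$$
Then
$$e_n\gtrsim\big((\log n)^{1/(d+1)}/n\big)^{\gamma(1)}.\tag{6}$$
This is the exact order if $s>k/2$, that is, if $d=3$ and $s>1/2$. Otherwise $e_n\lesssim n^{-\gamma(\lambda)}$ for every $0<\lambda<2s/k$.

All upper bounds are attained by $\hat\beta^*$, which does not depend on $s$, with probabilities in (3) and (4) tending to one uniformly. All lower bounds hold for every $0<r<s<\infty$.

So in an image or a volume, the height at which a peak can be certified is set by the roughest function we are prepared to entertain. Additional smoothness of the truth buys only logarithms. Loops in three dimensions behave differently. For $d=3$, $r=1/2$ and $s=1$, the exponent is $1/8$ for peaks and pits and $2/15$ for loops, against $1/5$ for unconstrained sup-norm estimation.

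The reason is geometric. A $k$-dimensional feature can be filled in by a thin sheet of dimension $k+1$, or cut by one of dimension $d-k$. The cheaper sheet has dimension
$$m=\min(k+1,\,d-k).\tag{7}$$
A random sheet is hard to detect when two independent copies overlap little. Their intersection has expected dimension $2m-d=1-|d-1-2k|$, which is positive only if $d=2k+1$.

We next ask for an estimate of $f$ itself. A continuous estimate $\hat f$ *satisfies [True] in degree $k$* if the report $\beta_k(\hat f;\cdot,\cdot)$ does. By (5), the lower bounds of Theorem 1.1 then apply to its sup-norm error.

*Theorem 1.2 (Reconstruction):*

a) For every $d$ and $0<r<1$ there is a continuous estimate satisfying [True] in degrees $0$ and $d-1$. For each $s\in(r,1]$, its sup-norm error obeys the upper bound of Theorem 1.1 for $k=0$, with probability tending to one uniformly over $\mathcal H^s$.

b) Let $d\ge3$ and $r>0$. There are $f\in C^\infty\cap\mathcal H^r$ and $c>0$ such that, for every $n$, every continuous estimate satisfying [True] in degree $1$ has
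$$P_f\{\|\hat f-f\|_\infty\ge c\}\ge1-2\alpha.$$

For $d\le2$, part a) covers all features. For $d\ge3$, true loops can be listed, but no consistent reconstruction displays only those.

Adaptation is lost even under a much weaker side condition. Call a function *unimodal* if all its sets $\{f>t\}$ are connected or empty.

*Theorem 1.3 (Incompatibility):* Let $d\ge2$ and $r>0$. There are $c>0$ and $F_0\in C^\infty(Q)$ with the following property. Put $a_n=cn^{-r/(2r+d)}$ if $d\ge3$, and $a_n=c(n\log^2n)^{-r/(2r+2)}$ if $d=2$. Suppose that $\hat f$ is unimodal with probability at least $1-\alpha$ whenever $f\in\mathcal H^r$ is unimodal. Then for large $n$ and $f=a_nF_0$, with probability at least $1-2\alpha$,
$$\|\hat f-f\|_\infty\ge a_n/2.$$
On this event, a bound $\|\hat f\|_{C^s}\le C'\|f\|_{C^s}$ for any $s>0$ forces $\|\hat f-f\|_2\ge c'a_n$, with $c'>0$ independent of $n$.

The functions $a_nF_0$ eventually belong to every Hölder ball. Hence, for $d\ge2$, no estimator combines [Smooth], [Adapt] beyond smoothness $r$, and preservation of unimodality over $\mathcal H^r$.

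Sections II and III treat deterministic errors. Section IV constructs the threshold, and Section V constructs the undetectable sheets. Section VI assembles the proofs. Section VII discusses earlier work and the cases left open. Constants $c,C$ never depend on $n$ or $f$.

## II. A Deterministic Model with Gross Errors

We first extend (5) to errors that are arbitrary on an exceptional set. Fix $k$. Distances are in the maximum norm, "open" means relatively open in $Q$, and $U^\rho=\{x\in Q:\operatorname{dist}(x,U)<\rho\}$. The standard topological facts we use are in [24].

*Definition:* A closed set $E\subset Q$ is *$\rho$-negligible* if, for every open $U$:

- (N1) each $k$-cycle in $U$ is homologous in $U^\rho$ to a cycle in $U^\rho\setminus E$;
- (N2) each $k$-cycle in $U$ that bounds in $U\cup E$ also bounds in $U^\rho$.

*Theorem 2.1:* Let $f,g$ be continuous. Suppose that $|f-g|\le a$ outside a $\rho$-negligible set $E$, and that $g$ changes by at most $a$ over distances less than $\rho$. Then (5) holds with $\tau=2a$.

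*Proof:* Take cycles in $\{g>v+2a\}$ whose classes are independent in $\{g>u-2a\}$. By (N1), those classes have representatives in
$$\{g>v+a\}\setminus E\subset\{f>v\}.$$
Suppose a combination of the representatives bounds in $\{f>u\}$. This set lies in $\{g>u-a\}\cup E$. By (N2) the combination bounds in $\{g>u-2a\}$, so it is trivial. ∎

*Lemma 2.2:*

a) A finite disjoint union of $\rho$-negligible sets is $\rho$-negligible.

b) Let $E_0,E_1$ be closed. If $E_0$ is $\delta$-negligible and the closure $F$ of $E_1^{2\delta}$ is $\rho$-negligible, then $E_0\cup E_1$ is $(\rho+\delta)$-negligible.

*Proof:* a) It suffices to treat two sets $F_1,F_2$. Let $z$ be a cycle in $U$, and put $V=U^\rho$. The class of $z$ in $V$ comes from both $V\setminus F_1$ and $V\setminus F_2$. These open sets cover $V$, so by the Mayer–Vietoris sequence it comes from their intersection. This is (N1).

For (N2), the sets $U\cup F_i$ form an open cover of the space $U\cup F_1\cup F_2$, and their intersection is $U$. If $z$ bounds in that space, then after subdivision $z=\partial c_1+\partial c_2$ with $c_i$ in $U\cup F_i$. Each $\partial c_i$ lies in both sets, hence in $U$. It therefore bounds in $U^\rho$.

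b) For (N1), first move the cycle into $U'=U^\rho\setminus F$, and then into $(U')^\delta\setminus E_0$. The latter set misses $E_1$. For (N2), a cycle bounding in $U\cup E_0\cup E_1$ bounds in $(U\cup E_1^\delta)^\delta\subset U^\delta\cup F$, and hence in $U^{\delta+\rho}$. ∎

*Lemma 2.3:* There are constants $c_0\in(0,1)$ and $C_0$, depending only on $d$, with the following property. Let $\rho\le1$ and let $E$ be closed. Suppose that the intersection of $E$ with any cube of side $\rho$ can be covered by cubes of sides $h_i$ with
$$\sum_i h_i^m\le c_0\rho^m.$$
Then $E$ is $C_0\rho$-negligible.

*Proof:* Let $\pi:\mathbb R^d\to Q$ be the folding map obtained by repeated reflection. It is 1-Lipschitz and fixes $Q$. The set $\tilde E=\pi^{-1}(E)$ satisfies the covering hypothesis with $3^dc_0$ in place of $c_0$.

Let $\mathcal T$ be a fixed periodic triangulation of $\mathbb R^d$, dilated by $\rho$, and let $\mathcal T'$ be its barycentric subdivision. Displace the vertices of $\mathcal T'$ independently and uniformly in $[-\kappa\rho,\kappa\rho]^d$, and extend affinely to a map $\Psi$. For small $\kappa=\kappa(d)$, the map $\Psi-\mathrm{id}$ is $\frac12$-Lipschitz, so $\Psi$ is a homeomorphism.

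Let $\sigma\in\mathcal T'$ have dimension at most $d-m$. For $x\in\sigma$, the point $\Psi(x)$ has density at most $C\rho^{-d}$, because one barycentric coordinate of $x$ is at least $1/(d+1)$. For $h\le\rho$, the simplex has an $h$-net of at most $C(\rho/h)^{d-m}$ points. So $\Psi(\sigma)$ meets a given cube of side $h$ with probability at most $C(h/\rho)^m$. It meets $\tilde E$ with probability at most $Cc_0$.

Each of these events is independent of the family of all but $D=D(d)$ others. The local lemma [16] states that finitely many such events can all be avoided if each has probability at most $1/(4D)$. For small $c_0$ we may therefore fix $\Psi$ so that $\Psi(\sigma)$ misses $\tilde E$ for all such $\sigma$ within distance $C\rho$ of $Q$.

Let $\Sigma$ be the $k$-skeleton of $\mathcal T$. Let $\Sigma^*$ be the subcomplex of $\mathcal T'$ spanned by barycenters of simplices of dimension greater than $k$. Their dimensions, $k$ and $d-k-1$, are both at most $d-m$. Given $U$, let $K$ be the union of the closed simplices of $\mathcal T$ that meet $\Psi^{-1}(U)$. Then $\pi\Psi(K)\subset U^{C_0\rho}$.

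Let $z$ be a $k$-cycle in $U$. The cycle $\Psi^{-1}z$ is homologous in $K$ to a cycle in $K\cap\Sigma$. Applying $\pi\Psi$ proves (N1).

Each simplex of $\mathcal T'$ is the join of a face in $\Sigma$ and a face in $\Sigma^*$. Write its points accordingly as $(1-t)x+ty$. The compact set $\Psi^{-1}(E)$ misses $\Sigma^*$, so on it $t\le t_0<1$. Replacing $t$ by $(t-t_0)_+/(1-t_0)$ defines a continuous map $R$. It sends each simplex into itself, and sends $\Psi^{-1}(E)$ into $\Sigma$.

If $z$ bounds in $U\cup E$, then $R\Psi^{-1}z$ bounds in $K\cup\Sigma$. It then bounds in $K$, since $\Sigma$ has no $(k+1)$-cells. As $R$ is homotopic to the identity on $K$, the cycle $\Psi^{-1}z$ bounds in $K$. Applying $\pi\Psi$ proves (N2). ∎

## III. Soft Thresholding of Level Sets

We now ask whether shortened bars are the bars of a function.

### A. Peaks and Pits

On surfaces, results of the following kind are known [4]. We prove the form we need.

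*Theorem 3.1:* For continuous $g$ and $\tau>0$ there is a continuous $g_\tau$ with $\|g_\tau-g\|_\infty\le7\tau$ and
$$\beta_k(g_\tau;u,v)\le\beta_k(g;u-\tau,v+\tau),\qquad u\le v,\quad k\in\{0,d-1\}.$$

*Proof:* Triangulate $Q$ so that $g$ varies by at most $\tau$ on each simplex. For subcomplexes $A\subset B$, call an intermediate subcomplex $X$ a *simplification* if $H_k(A)\to H_k(X)$ is onto and $H_k(X)\to H_k(B)$ is one-to-one, for $k=0,d-1$.

A simplification always exists. If $d\ge2$, first add to $A$ every component of $\mathbb R^d\setminus A$ that lies in $B$. Each remaining complementary component is a component of $\mathbb R^d\setminus A$ and meets $\mathbb R^d\setminus B$. Alexander duality then gives both properties in degree $d-1$.

Next, as long as two components of the current complex lie in one component of $B$, add a shortest edge path of $B$ joining distinct components. This leaves homology in positive degrees unchanged, and ends with both properties in degree $0$.

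Let $A_j$ be the union of the simplices contained in $\{g>4j\tau\}$. Let $X_j$ simplify $A_{j+1}\subset A_j$, and let $Z_j$ simplify $X_j\subset X_{j-1}$. The $Z_j$ decrease, and $Z_j$ simplifies $A_{j+1}\subset A_{j-1}$. Hence for $i\le j$ the maps
$$H_k(Z_j)\to H_k(Z_i)\quad\text{and}\quad H_k(A_{j+1})\to H_k(A_{i-1})\tag{8}$$
have equal rank.

At the barycenter of a simplex $\sigma$, set $g_\tau=(4j+2)\tau$, where $j$ is the largest index with $\sigma\subset Z_j$. Extend affinely over the barycentric subdivision. The assigned value is within $6\tau$ of $\min_\sigma g$, which gives the error bound.

For $(4j-2)\tau\le t<(4j+2)\tau$, the set $\{g_\tau>t\}$ deformation retracts onto $Z_j$. If $u,v$ correspond in this way to $i,j$, then
$$A_{j+1}\subset\{g>v+\tau\}\subset\{g>u-\tau\}\subset A_{i-1}.$$
Together with (8), this proves the theorem. ∎

### B. Loops

*Theorem 3.2:* Let $d\ge3$. There are $p_1,p_2\in C^\infty(Q)$ such that $f_\lambda=\lambda p_1+p_2$ has the following property for each $\lambda\in(1,5/4]$. If $h$ is continuous and
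$$\beta_1(h;u,v)\le\min\{\beta_1(f_1;u,v),\beta_1(f_\lambda;u,v)\}\quad\text{for all }u\le v,$$
then $\|h-f_1\|_\infty\ge1/2$.

*Proof:* Let $\Gamma$ be a figure eight in the interior of $Q$, and let $B$ be an open neighborhood that retracts onto it. Let $B_0$ be a smaller open neighborhood with closure in $B$. Since $d\ge3$, the commutator of the two loops of $\Gamma$ is homotopic in $B_0$ to a smooth simple closed curve $\omega$. Let $A\subset B_0$ be a tubular neighborhood of $\omega$. The map $H_1(A)\to H_1(B_0)$ is zero.

Choose $p_1,p_2$ with values in $[0,1]$, supported in $B$ and $A$ respectively, with $p_1=1$ on $B_0$ and $p_2=1$ on $\omega$. For $\lambda\in[1,5/4]$ and $u<\lambda\le v$,
$$\{f_\lambda>v\}\subset A\subset B_0\subset\{f_\lambda>u\},$$
so $\beta_1(f_\lambda;u,v)=0$. It follows that
$$\beta_1(h;1,\lambda)=\beta_1(h;1/2,1)=0.$$

Suppose that $\|h-f_1\|_\infty<1/2$, and put $X=\{h>1\}$. Then $\omega\subset\{h>\lambda\}$ and $\{h>1/2\}\subset B$. Thus $\omega$ bounds in $X$, and the retraction $X\to\Gamma$ is zero on $H_1$. It is also zero on integral homology, since $H_1(\Gamma;\mathbb Z)$ has no torsion.

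The retraction therefore lifts to the universal abelian cover of $\Gamma$, which is the square lattice graph. The image of $\omega$ bounds in that graph. But this image is homotopic to the circuit around a lattice square, and no nonzero 1-cycle in a graph bounds. ∎

## IV. Choosing the Threshold

In this section $r<1$, and $N=\lceil\log n\rceil$. For a dyadic number $h$, let $f_h$ and $Y_h$ be the step functions formed by the averages of $f$ and $Y$ over dyadic cubes of side $h$.

### A. The Pilot

Take the Haar coefficients down to the smallest dyadic scale $h_*$ with $h_*^{-d}\le n$. Soft-threshold them at $t_n=2\sqrt{\log n/n}$ and invert. Average the result over $\{y\in Q:|y-x|_\infty<1/n\}$ to obtain a continuous function $g(x)$.

With probability at least $1-2/n$, all the noise coefficients are at most $t_n$ in size. Each coefficient $\theta$ is then estimated within $\min(|\theta|,2t_n)$, as in [14, (18)]. For $f\in\mathcal H^s$ with $s\le1$, this gives
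$$\|g-f\|_\infty\le n^{-s}+h_*^s+C\sum_h\min(h^s,t_nh^{-d/2})\le C_s\delta_n(s).\tag{9}$$

### B. A Cluster Test

Let $d\ge2$. Consider dyadic numbers $a,b,\ell\in[1/n,1]$, and let $w$ be the largest dyadic number with $w^r\le a$. Call $(a,b,\ell)$ *admissible* if
$$w\le b,\qquad \ell^m\ge C_1Nb^m,\qquad na^2w^d(b/w)^{m-d/2}\ge C_1,\tag{10}$$
where $C_1=C_1(d)$ is large. These conditions imply
$$na^2b^d\ge C_1,\qquad na^2\ell^d\ge C_1N.\tag{11}$$

For dyadic $h\in[w,b]$, put $h^+=2h$ if $h<b$, and $b^+=\ell$. With $c_1=c_0/(4\cdot3^d)$, define
$$\eta_h=\big(1+\log_2\min(h/w,\,b/h)\big)^{-2},\qquad T_h=c_1\eta_h^3a^2h^{d-m}b^m.$$
Note that $\sum_h\eta_h\le4$. For a dyadic cube $I$ of side $b$, set
$$S_h(I)=\int_I(f_h-f_{h^+})^2,\qquad \hat S_h(I)=\int_I(Y_h-Y_{h^+})^2-\nu_h/n,$$
where $\nu_h=(1-2^{-d})(b/h)^d$ for $h<b$, and $\nu_b=0$. We call $I$

- *rough* if $S_h(I)>T_h$ for some $h$;
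- *calm* if $S_h(I)\le T_h/16$ for all $h$;
- *flagged* if $\hat S_h(I)>T_h/4$ for some $h$.

Two such cubes are neighbors if their distance is at most $4C_0b$. We *accept* an admissible triple if $\|g-Y_\ell\|_\infty\le a$ and every connected family of $N$ cubes has fewer than $N/2$ flagged members.

*Theorem 4.1:* There is $C_2=C_2(d)$ such that, with probability tending to one uniformly over $\mathcal H^r$, the following hold for all admissible triples.

i) If the triple is accepted, then (5) holds with $\tau=C_2a$.

ii) If every cube is calm and $\|g-f_\ell\|_\infty\le a/2$, then the triple is accepted.

*Proof:* Put $\epsilon=\sqrt{c_1}\,a/8$. Call $I$ *misread* if $|Y_b-f_b|>\epsilon$ on $I$, or if $|\hat S_h-S_h|>\max(S_h,T_h)/8$ for some $h<b$. These events are independent for different $I$.

For $h<b$, the statistic $\hat S_h$ has mean $S_h$ and variance $2\nu_h/n^2+4S_h/n$. By (10),
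$$x_h:=nT_h/\sqrt{\nu_h}\ \ge\ c_1C_1\eta_h^3(h/w)^{3d/2-m}\ \ge\ c_1C_1\eta_h^3\,h/w.$$
By Chebyshev's inequality and (11), a cube is misread with probability at most
$$p:=C/C_1+C\sum_{h<b}(x_h^{-2}+x_h^{-1})\le C'/C_1.$$

There are at most $n^dC^N$ connected families of $N$ cubes. Each has $N/2$ or more misread members with probability at most $2^Np^{N/2}$. There are $O(\log^3n)$ triples. So for large $C_1$, with probability tending to one, no connected family for any triple has that many misread members. By (11) we may also assume that $\|Y_\ell-f_\ell\|_\infty\le\epsilon$ for all triples.

On this event, a cube that is not misread is flagged if it is rough, and unflagged if it is calm. This proves ii). It also shows that, for an accepted triple, every cluster of rough cubes has fewer than $N$ members.

Fix an accepted triple. Let $E_1$ be the union of the closed rough cubes. Let $E_0$ be the union, over $h\in[w,b]$, of the closures of those $h$-cubes which lie in a nonrough cube and on which $|f_h-f_{h^+}|>a\eta_h$. Within a nonrough cube, the $m$th powers of their sides sum to at most
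$$\sum_h\frac{T_h\,h^m}{a^2\eta_h^2h^d}\le4c_1b^m.$$
By Lemma 2.3, $E_0$ is $C_0b$-negligible.

The closed $2C_0b$-neighborhoods of the rough clusters are disjoint. Each is covered by $N$ cubes of side $(4C_0+1)b$, so each is $C_0\ell$-negligible, by (10) and Lemma 2.3. Lemma 2.2 shows that $E_0\cup E_1$ is $2C_0\ell$-negligible. Outside this set,
$$|f-g|\le|f-f_w|+\sum_h|f_h-f_{h^+}|+|f_\ell-Y_\ell|+|Y_\ell-g|\le7a.$$
Finally, $g$ varies by at most $2a$ on each closed dyadic $\ell$-cube, and so by at most $Ca$ over distances $2C_0\ell$. Theorem 2.1 gives i). ∎

### C. The Line

For $d=1$, call a dyadic pair $(a,\ell)\in[1/n,1]^2$ admissible if $na^2\ell\ge C_1N$, and accept it if $\|g-Y_\ell\|_\infty\le a$. Theorem 4.1 then holds with no condition of calmness.

Indeed, with probability tending to one, $\|Y_\ell-f_\ell\|_\infty\le a/2$ for all admissible pairs, which gives ii). A continuous function attains its average on each interval. So for an accepted pair, $E=\{|f-g|\ge3a\}$ contains no closed dyadic interval of length $\ell$. Every point is then within $\ell$ of the complement of $E$, and any segment in $U\cup E$ with endpoints in $U$ lies in $U^{3\ell}$. Thus $E$ is $3\ell$-negligible, and Theorem 2.1 gives i).

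In every dimension we now define
$$\hat\tau=\min\big(\{C_r\delta_n(r)\}\cup\{C_2a:\ a\text{ belongs to an accepted triple or pair}\}\big),\tag{12}$$
with $C_r$ from (9). It depends on $k$ only through $m$.

## V. Undetectable Sheets

Put $q=d-m$, and write points as $(x,y)\in\mathbb R^m\times\mathbb R^q$. In this section $|\cdot|$ is the Euclidean norm.

### A. Filling In a Sphere

Let $\chi$ be smooth and nonincreasing, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Set
$$F(x,y)=\big(\chi(|x|/2)-\chi(|x|)\big)\chi(|y|).$$
For $0<t<1$, both $\{F>t\}$ and $\{F\ge t\}$ deformation retract onto the $(m-1)$-sphere $\{|x|=2,\ y=0\}$. To see this, contract $y$ and then move $x$ radially.

Given $\Lambda\ge2$ and a continuous $\varphi:\mathbb R^m\to\mathbb R^q$ with $|\varphi|\le\Lambda-2$, put $F_\Lambda=F(\cdot/\Lambda)$ and define the *sheet*
$$V(x,y)=\chi(|x|/\Lambda)\,\chi(|y-\varphi(x)|).\tag{13}$$

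*Lemma 5.1:* The sets $\{F_\Lambda+V>t\}$ for $t\ge0$, and $\{F_\Lambda+V\ge t\}$ for $t>0$, are contractible or empty.

*Proof:* For fixed $x$, the function $V(x,\cdot)$ is supported in $\{|y|\le\Lambda\}$, where $F_\Lambda(x,\cdot)$ is constant and maximal. So each nonempty section is either a ball about $\varphi(x)$ or a ball about $0$ containing $\varphi(x)$. Moving $y$ linearly to $\varphi(x)$ retracts the set into the graph of $\varphi$. On that graph $F_\Lambda+V=\chi(|x|/(2\Lambda))$, whose superlevel sets are balls. ∎

### B. Overlap of Two Random Sheets

Let $d\ge2$, so that $q\ge1$, and let $\Lambda$ be of the order of a positive power of $n$, up to logarithms. Take a smooth $\psi:\mathbb R^m\to[0,1]$, equal to $1$ on $[-\frac12,\frac12]^m$ and supported in $(-1,1)^m$. Let the vectors $\xi_{j,i}$ and $\xi^*_i$ be independent and uniform on $[-1,1]^q$. Set $\varphi=\phi+\phi_*$, where
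$$\phi(x)=\sum_{j=0}^J\sigma_j2^j\sum_{i\in\mathbb Z^m}\xi_{j,i}\,\psi(2^{-j}x-i),\qquad \phi_*(x)=12\sum_{i\in\mathbb Z^m}\xi_i^*\,\psi(x-i).$$
Here $2^J\asymp\Lambda$ is a small enough multiple of $\Lambda$ that $|\varphi|\le\Lambda-2$. The weights $\sigma_j$, and two numbers $G$ and $\vartheta$, are as follows.

| Case | $\sigma_j$ | $G$ | $\vartheta$ |
|---|---|---|---|
| $m<q$ | $\frac14(1+j)^{-2}$ | $1$ | $0$ |
| $m=q$ | $(J+1)^{-1}$ | $(J+1)^{q+1}$ | $0$ |
| $m=q+1$ | $\frac14(1+\lvert j-j_0\rvert)^{-2}$ | $2^{j_0}$ | $\log n$ |

In the last row, $2^{j_0}\asymp\Lambda(\log n)^{-1/m}$. In each case $\sum\sigma_j\le1$. Hence the derivatives of $\varphi$ of each positive order, and those of $V$, are bounded by nonrandom constants.

A prime will denote an independent copy. For a fixed constant $C_3$, let
$$\mathcal N=\#\{i\in\mathbb Z^m:\ |i|\le3\Lambda,\ |\phi(i)-\phi'(i)|\le C_3\}.$$

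*Lemma 5.2:* There is $C$ such that $Ee^{t\mathcal N}\le(1-CGt)^{-1-\vartheta}$ for $0\le t<1/(CG)$.

*Proof:* Expand $E\mathcal N^p$ as a sum over lattice points $i_1,\dots,i_p$. Let $D$ be the maximum-norm distance from $i_p$ to the earlier points, with $D=\infty$ if $p=1$. Let $j\le J$ be the largest index with $2^{j+1}\le D$.

Some bump of level $j$ equals $1$ at $i_p$, and this bump vanishes at all earlier points. Condition on every variable except its coefficient. The events at the earlier points are then determined. The event at $i_p$ has conditional probability at most $C(\sigma_j2^j)^{-q}$. If $D<2$, the same bound holds trivially with $j=0$.

At most $C\min(p2^{jm},\Lambda^m)$ choices of $i_p$ give a specified $j$. Therefore
$$E\mathcal N^p\le C\,E\mathcal N^{p-1}\sum_{j=0}^J\min(p2^{jm},\Lambda^m)(\sigma_j2^j)^{-q}.$$
When $m\le q$, the sum is at most $CGp$. When $m=q+1$, the terms with $j\le j_0$ total at most $Cp2^{j_0}$, and the others total at most $C\Lambda^m2^{-j_0q}\le C2^{j_0}\log n$. In all cases,
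$$E\mathcal N^p\le(CG)^p(\vartheta+1)(\vartheta+2)\cdots(\vartheta+p).$$
Summing the binomial series finishes the proof. ∎

The overlap matters less if the sheet is centered. Put $\tilde V=V-E[V\mid\phi]$.

*Lemma 5.3:* We have $\tilde V\le V\le\tilde V+1/6$. For a suitable $C_3$ and all $t\ge0$,
$$Ee^{t\langle V,V'\rangle}\le Ee^{Ct\mathcal N},\qquad Ee^{t\langle\tilde V,\tilde V'\rangle}\le Ee^{Ct^2\mathcal N}.$$

*Proof:* At each $x$, the sum $\phi_*(x)$ contains an independent term uniform on $[-12,12]^q$. So $0\le E[V\mid\phi]\le(4/24)^q\le1/6$.

Split either inner product into terms $W_i$, by restricting $x$ to the unit cube centered at $i\in\mathbb Z^m$. Both $V$ and $\tilde V$ vanish unless $|y-\phi(x)|\le C$, and $\phi$ is Lipschitz. Hence $|W_i|\le C$, and $W_i=0$ unless $i$ is counted by $\mathcal N$. This gives the first inequality.

For the second, condition on $\phi$ and $\phi'$. The $W_i$ then have mean zero. Each depends only on the starred coefficients with indices within maximum-norm distance $1$ of $i$. Terms with indices in one residue class modulo $3$ are therefore independent. Apply Hölder's inequality across the $3^m$ classes and Hoeffding's lemma within each class. ∎

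## VI. Proof of Main Results

### A. Theorem 1.1: Upper Bounds

By (9), (12) and Theorem 4.1 i), the report $\hat\beta^*$ satisfies [True] with probability tending to one. By (5) with $f$ and $g$ exchanged, it satisfies (4) with $e=\hat\tau+\|g-f\|_\infty$. It remains to exhibit, for $f\in\mathcal H^s$, an accepted $a$ of the stated order.

Let $a$ be a dyadic number comparable to a large constant times the claimed rate. Let $\ell$ be the largest dyadic number with $\ell^s\le\sqrt{c_1}\,a/4$. Each claimed rate is at least of order $\delta_n(s)$, so (9) gives $\|g-f_\ell\|_\infty\le a/2$. For $d=1$ the pair $(a,\ell)$ is admissible, and we are done.

For $d\ge2$, the ratio $\ell/w\asymp a^{1/s-1/r}$ grows as a power of $n$. The choice of $\ell$ gives $S_b\le T_b/16$. So every cube is calm provided that
$$(2h)^{2s}\le\frac{c_1}{16}\,\eta_h^3a^2(h/b)^{d-m},\qquad w\le h<b.\tag{14}$$

*Cases b) and c).* Take $b=w$. Then (14) is vacuous, and (10) reduces to $na^{2+d/r}\ge C$.

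*Case d), $2s>k$.* Here $d-m=k$ and $2m=d+1$. Take the largest $b$ allowed by the second condition in (10). Then $b^s=o(a)$, and $(h/b)^{2s-k}\eta_h^{-3}$ is bounded. So (14) holds for large $n$. The last condition in (10) becomes
$$na^{1/\gamma(1)}\ge C(\log n)^{1/(d+1)}.$$

*Case d), $2s\le k$.* Take $b\asymp w(\ell/w)^\lambda$. For $h\ge w$,
$$h^{2s}(b/h)^k\le w^{2s}(b/w)^k\le Ca^2(w/\ell)^{2s-\lambda k}.$$
Since $\eta_h^{-3}=O(\log^6n)$, this gives (14). Condition (10) becomes $na^{1/\gamma(\lambda)}\ge C$.

In each case Theorem 4.1 ii) shows that the triple is accepted. ∎

### B. Theorem 1.1: Lower Bounds

Suppose that $f_0\in\mathcal H^s$, that $f_0+\Delta$ is a random element of $\mathcal H^r$, and that for some $u\le v$ we always have
$$\beta_k(f_0+\Delta;u,v)<\beta_k(f_0;u-a/4,v+a/4).\tag{15}$$
A report satisfying [True] with resolution $a/4$ then tests $f_0$ against the mixture, with both error probabilities at most $\alpha$. The chi-square divergence of the mixture from $P_{f_0}$ is
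$$\Xi=E\exp(n\langle\Delta,\Delta'\rangle)-1,$$
and the total variation distance is at most $\sqrt\Xi$. So $\sqrt\Xi<1-2\alpha$ implies $e_n\ge a/4$.

Let $a$ be $c$ times the claimed lower bound. Put
$$w=C_4a^{1/r},\qquad \Lambda=\ell/w,\qquad \mu^2=na^2w^d,$$
with $\ell$ specified below. Our alternatives have derivatives of order $j$ bounded by $C_jaw^{-j}$. They thus lie in $\mathcal H^r$ for a large $C_4$ that does not depend on $c$.

*Cases b) and c).* Take $\ell=1/10$, and let $z_1$ be the center of $Q$. If $m=k+1$, set
$$f_0(z)=aF\Big(\frac{z-z_1}{\ell}\Big),\qquad \Delta(z)=aV\Big(\frac{z-z_1}{w}\Big).\tag{16}$$
For large $n$, $f_0\in\mathcal H^s$. Its superlevel sets at levels in $(0,a)$ retract onto one $k$-sphere, while those of $f_0+\Delta$ are contractible by Lemma 5.1. So (15) holds with $u=v=a/2$.

If $m=d-k<k+1$, change the signs in (16) and take $u=v=-a/2$. Here $k\ge1$. For compact $K$ in the interior of $Q$, Alexander duality gives a natural isomorphism
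$$H_k(Q\setminus K)\cong\check H^{m-1}(K).$$
Apply it to the closed superlevel sets of Section V-A. These retract onto one $(m-1)$-sphere without the sheet, and are contractible with it. Again (15) follows.

For either sign, Lemmas 5.2 and 5.3 give $\Xi\le(1-CG\mu^2)^{-1}-1$. Since $G\mu^2\le Cc^{2+d/r}$, this can be made as small as we wish by choosing $c$ small.

*Case d).* Take $\ell=C_4a^{1/s}$. Place $M\asymp\ell^{-d}$ copies of $aF(\cdot/\ell)$ in $Q$, with disjoint supports and centers $z_1,\dots,z_M$. Their sum $f_0$ lies in $\mathcal H^s$ for large $C_4$. Choose an index $I$ uniformly, and put $\Delta(z)=a\tilde V((z-z_I)/w)$.

Let $X$ be the set where $f_0(z)+aV((z-z_I)/w)>a/2$. It is the disjoint union of a contractible set and $M-1$ sets homotopy equivalent to a $k$-sphere. By Lemma 5.3,
$$\{f_0+\Delta>2a/3\}\subset X\subset\{f_0+\Delta>a/3\}.$$
For $(u,v)=(a/3,2a/3)$, the left side of (15) is thus at most $M-1$, and the right side is $M$.

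We space the centers so that perturbations at different centers have disjoint supports. Then
$$\Xi\le M^{-1}(1-CG\mu^4)^{-1-\log n},\qquad G\mu^4\asymp\frac{n^2a^{2/\gamma(1)}}{(\log n)^{2/(d+1)}}=c^{2/\gamma(1)}.$$
Since $M$ exceeds a fixed positive power of $n$, we have $\Xi\to0$ for small $c$. This proves (6).

*Case a).* Use the same $\ell$, $f_0$ and $I$, with $q=0$ and $\Delta(z)=a\chi(|z-z_I|/\ell)$. The perturbation merges two of the $2M$ peaks, so (15) holds with $u=v=a/2$. For small $c$,
$$\Xi\le M^{-1}\exp(Cna^2\ell)\to0.\qquad∎$$

### C. Proof of Theorem 1.2

a) Degrees $0$ and $d-1$ both have $m=1$, so they share one threshold $\hat\tau$. Take $\hat f=g_{\hat\tau}$ from Theorem 3.1. Its counts are bounded by $\hat\beta^*$, and its error is at most $7\hat\tau+\|g-f\|_\infty$. Now apply Section VI-A.

b) Multiply the functions $f_\lambda$ of Theorem 3.2 by a constant $2c$, small enough to put them all in $\mathcal H^r$. Let $f=2cf_1$. Under $P_f$, the estimate satisfies (3) for both $2cf_1$ and $2cf_\lambda$ with probability at least $1-2\alpha$, less the total variation distance between the two laws. On that event $\|\hat f-f\|_\infty\ge c$. For fixed $n$, the distance tends to zero as $\lambda\downarrow1$. ∎

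### D. Proof of Theorem 1.3

Use (16) with $k=0$, so that $f_0=a_nF_0$ with $F_0(z)=F(10(z-z_1))$. By Lemma 5.1, every alternative $f_0+\Delta$ is unimodal. Choose $c$ so that $\sqrt\Xi\le\alpha$. Then $\hat f$ is unimodal with probability at least $1-2\alpha$ under $f_0$.

If $\|\hat f-f_0\|_\infty<a_n/2$, the set $\{\hat f>a_n/2\}$ lies in $\{f_0>0\}$ and meets both its components. This is impossible for a unimodal $\hat f$.

Under the additional norm bound, $\hat f-f_0$ has Hölder constant at most $Ca_n$ for the exponent $\min(s,1)$. Its absolute value then exceeds $a_n/4$ on a set whose volume is bounded below. ∎

## VII. Discussion

### A. Previous Work

On the line, one-sided inference about modes is well developed [5], [11], [13], [15]. Theorem 1.1 a) belongs to that tradition and is included for contrast. In several dimensions, multiscale variational estimators [12], [20] control a regularity norm by that of the truth, but do not give (3).

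Sup-norm rates for estimating persistence diagrams appear in [8], and confidence sets based on (5) appear in [17]. To our knowledge, the adaptation problem defining $e_n$ has not been solved before for $d\ge2$. Our upper bounds improve on the band rate $\delta_n(r)$ in every case, and by a power of $n$ when $d=2k+1$.

That pairs of complexes in $\mathbb R^3$ may lack a homological simplification is known [3]. Theorem 1.2 b) turns an obstruction of this kind into inconsistency at a single smooth function.

### B. Sources of the Methods

The closest statistical antecedent of Section V is the work of Arias-Castro, Candès, Helgason and Zeitouni [1] on detecting a path in a noisy lattice. They use the unpredictable paths of [6] and [21], and our multiscale sheet extends that idea to higher dimensions. The moment recursion in Lemma 5.2 is a form of Berman's local nondeterminism argument [7].

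The retraction in Lemma 2.3 follows the deformation method of Federer and Fleming [18]. Energy statistics and second-moment lower bounds are standard in nonparametric testing [22]. Tests based on percolation clusters are studied in [2].

### C. What Remains Open

Three gaps remain. First, case c), which includes images, is determined only up to a power of $\log n$. A similar gap occurs for paths in the planar lattice [1], [9].

Second, in case d) with $s\le k/2$, we have shown that a power of $n$ is gained and that full adaptation is impossible, but we have not found the exponent.

Third, the test of Section IV exploits smoothness only up to $s=1$. For larger indices, our lower bounds and the band rate $\delta_n(r)$ still determine the exponent $r/(2r+d)$ whenever $d\ne2k+1$. For $d=2k+1$ and $s>1$, we do not claim that the lower bounds are attained.

## References

[1] E. Arias-Castro, E. J. Candès, H. Helgason, and O. Zeitouni, "Searching for a trail of evidence in a maze," *Ann. Statist.*, vol. 36, 2008.

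[2] E. Arias-Castro and G. R. Grimmett, "Cluster detection in networks using percolation," *Bernoulli*, vol. 19, 2013.

[3] D. Attali, U. Bauer, O. Devillers, M. Glisse, and A. Lieutier, "Homological reconstruction and simplification in $\mathbb R^3$," *Comput. Geom.*, vol. 48, 2015.

[4] U. Bauer, C. Lange, and M. Wardetzky, "Optimal topological simplification of discrete functions on surfaces," *Discrete Comput. Geom.*, vol. 47, 2012.

[5] U. Bauer, A. Munk, H. Sieling, and M. Wardetzky, "Persistence barcodes versus Kolmogorov signatures: Detecting modes of one-dimensional signals," *Found. Comput. Math.*, vol. 17, 2017.

[6] I. Benjamini, R. Pemantle, and Y. Peres, "Unpredictable paths and percolation," *Ann. Probab.*, vol. 26, 1998.

[7] S. M. Berman, "Local nondeterminism and local times of Gaussian processes," *Indiana Univ. Math. J.*, vol. 23, 1973.

[8] P. Bubenik, G. Carlsson, P. T. Kim, and Z.-M. Luo, "Statistical topology via Morse theory, persistence and nonparametric estimation," *Contemp. Math.*, vol. 516, 2010.

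[9] S. Chatterjee and O. Zeitouni, "Thresholds for detecting an anomalous path from noisy environments," *Ann. Appl. Probab.*, vol. 28, 2018.

[10] D. Cohen-Steiner, H. Edelsbrunner, and J. Harer, "Stability of persistence diagrams," *Discrete Comput. Geom.*, vol. 37, 2007.

[11] P. L. Davies and A. Kovac, "Local extremes, runs, strings and multiresolution," *Ann. Statist.*, vol. 29, 2001.

[12] M. del Álamo, H. Li, and A. Munk, "Frame-constrained total variation regularization for white noise regression," arXiv:1807.02038.

[13] D. L. Donoho, "One-sided inference about functionals of a density," *Ann. Statist.*, vol. 16, 1988.

[14] D. L. Donoho, "De-noising by soft-thresholding," *IEEE Trans. Inform. Theory*, vol. 41, 1995.

[15] L. Dümbgen and V. G. Spokoiny, "Multiscale testing of qualitative hypotheses," *Ann. Statist.*, vol. 29, 2001.

[16] P. Erdős and L. Lovász, "Problems and results on 3-chromatic hypergraphs and some related questions," in *Infinite and Finite Sets*. Amsterdam: North-Holland, 1975.

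[17] B. T. Fasy, F. Lecci, A. Rinaldo, L. Wasserman, S. Balakrishnan, and A. Singh, "Confidence sets for persistence diagrams," *Ann. Statist.*, vol. 42, 2014.

[18] H. Federer and W. H. Fleming, "Normal and integral currents," *Ann. of Math.*, vol. 72, 1960.

[19] C. Genovese and L. Wasserman, "Adaptive confidence bands," *Ann. Statist.*, vol. 36, 2008.

[20] M. Grasmair, H. Li, and A. Munk, "Variational multiscale nonparametric regression: Smooth functions," arXiv:1512.01068.

[21] O. Häggström and E. Mossel, "Nearest-neighbor walks with low predictability profile and percolation in $2+\epsilon$ dimensions," *Ann. Probab.*, vol. 26, 1998.

[22] Yu. I. Ingster and I. A. Suslina, *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. New York: Springer, 2003.

[23] M. G. Low, "On nonparametric confidence intervals," *Ann. Statist.*, vol. 25, 1997.

[24] E. H. Spanier, *Algebraic Topology*. New York: McGraw-Hill, 1966.

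[25] C. J. Stone, "Optimal global rates of convergence for nonparametric regression," *Ann. Statist.*, vol. 10, 1982.
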